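\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{RECOVERING ABSOLUTE RADAR BIAS CURVES FROM RELATIVE BIAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two radars can calibrate each other when each range, azimuth and elevation channel is distorted by an unknown monotone curve. The radars share a sector above the horizon and to one side of their baseline. We show that zero relative bias makes the reported picture a similar copy of the truth, provided the first radar's range curve is not constant. For bounded, nondegenerate calibrations with surveyed sites and a known vertical, the mean absolute bias is at most a constant times the mean relative bias at $n$ random noise-free targets, plus a term of optimal order $1/n$. We then treat the linearized model with Gaussian noise, known sites, parallel axes, a short baseline $d$ and bias curves of smoothness $\alpha$. Its minimax mean-square error has order $\min\{1,1/(nd^2)\}+n^{-2\alpha/(2\alpha+1)}$.
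\end{abstract}

\section{Introduction}

Two radars that track the same target can measure their disagreement, the relative bias. Track fusion needs the error of each radar, the absolute bias. Serakos, Gray and Youssef \cite{SGY} proposed to obtain the second from the first, using the fact that each radar errs in its own spherical coordinates. Their unknowns are six constants. In practice a range error can vary with range, an encoder error with azimuth, and a refraction error with elevation. One can fit six correction curves until the radars agree, but with so much freedom they might agree on a wrong picture. Does removing the relative bias remove the absolute bias?

We show that it does, under the assumptions stated in Section 2. The reason is that spherical coordinates are orthogonal. A distortion that acts channel by channel in two different orthogonal frames must, in general position, stretch all directions equally. Section 2 turns this observation into an exact result and a stability estimate, without assuming that the errors are small or continuous. Section 3 finds the best possible order of accuracy from $n$ targets, for noise-free data in the nonlinear model and for noisy data in the linearized model.

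\section{Obtaining Absolute Bias Curves from Relative Bias}

The method of \cite{SGY} splits one relative bias vector between two radars by minimizing a quadratic cost. With many targets, a finite list of bias parameters can be estimated from the data, an approach that goes back at least to Fischer, Muehe and Cameron \cite{FMC}. Lin, Bar-Shalom and Kirubarajan \cite{LBK} include scale errors, and Sigalov, Gal and Vigdor \cite{SGV} treat attitude errors. Pu et al.\ \cite{Pu} prove exact recovery of constant range and azimuth biases from noise-free planar data. Karniely and Siegelmann \cite{KS} replace the parametric model by a neural network.

We know of no identifiability theorem or error bound for absolute radar bias outside parametric models. The closest result is that of Lyu and Fu \cite{LF}, who remove unknown smooth channel distortions by matching two views that are \emph{linear} mixtures of a shared signal. Orthogonal Jacobian columns and conformal maps are used for identifiability in independent component analysis by Buchholz, Besserve and Sch\"olkopf \cite{BBS}.

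Write
\[
f(r,\psi,\theta)=(r\cos\theta\cos\psi,\ r\cos\theta\sin\psi,\ r\sin\theta)^T .
\]
Let $u=(0,0,1)^T$, and let $Z(\gamma)$ be the rotation about $u$ through the angle $\gamma$. Our notation for radar $i=1,2$ is as follows.

\begin{center}
\begin{tabular}{||l|l||}
\hline\hline
$s_i,\ O_i\in SO(3)$ & True site and attitude\\ \hline
$\tilde s_i,\ \tilde O_i\in SO(3)$ & Assumed site and attitude\\ \hline
$\pi_i(p)=f^{-1}(O_i^T(p-s_i))$ & True range, azimuth, elevation $(\pi_{i1},\pi_{i2},\pi_{i3})$\\ \hline
$h_{ij}$ & Curve taking $\pi_{ij}$ to its reported value\\ \hline
$P_i(p)$ & Reported position of a target at $p$\\ \hline
$B_i=P_i-p$ & Absolute bias\\ \hline
$B_R=B_2-B_1$ & Relative bias\\ \hline\hline
\end{tabular}
\end{center}

We work in the true frame of radar 1. Thus $s_1=0$ and $O_1=I$, and we write $\pi_1=(r,\psi,\theta)$. We assume that
\[
s_2=d\,b,\qquad b=(1,0,b_3)^T,\qquad d>0 .
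\]
The targets lie in a sector $\Omega=f(J_{11}\times J_{12}\times J_{13})$, where
\[
J_{11}\subset(0,\infty),\qquad J_{12}\subset(0,\pi),\qquad J_{13}\subset(0,\pi/2)
\]
are compact intervals of positive length. The sector may be arbitrarily small. The attitude $O_2$ is arbitrary, except that $\pi_2$ must be a smooth coordinate system near $\Omega$, with azimuth in $(-\pi,\pi)$. Put $J_{2j}=\pi_{2j}(\Omega)$.

We fix a probability measure $\mu$ on $\Omega$ whose density lies between two positive constants. We write $\mu F=\int F\,d\mu$ and $\|F\|_m$ for the $L^m(\mu)$ norm. Positive constants $c,C$ may change from line to line.

\subsection{Problem Statement}

A \emph{calibration} consists of assumed sites and attitudes and six nondecreasing functions $h_{ij}:J_{ij}\to\mathbb R$. We require that $h_{i1}\ge0$, that $h_{i2}$ increase by at most $2\pi$ in total, and that $|h_{i3}|\le\pi/2$. Each curve is the combined effect of the instrument and of any correction applied to it. Jumps and flat parts are allowed. The reported position is
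\begin{equation}
P_i=\tilde s_i+\tilde O_i\,f\big(h_{i1}(\pi_{i1}),h_{i2}(\pi_{i2}),h_{i3}(\pi_{i3})\big).
\end{equation}

Let $\kappa\ge 0$ be the slope of the least-squares line fitted to $h_{11}$ on $J_{11}$. It is positive unless $h_{11}$ is constant inside that interval. A calibration is \emph{$M$-admissible} if $|\tilde s_i|\le M$, $|h_{ij}|\le M$ and $\kappa\ge1/M$. It is \emph{surveyed} if $\tilde s_1=s_1$, $\tilde s_2=s_2$ and $\tilde O_1u=u$.

Without a survey, moving or scaling the whole picture cannot be detected. We therefore attach to each calibration the similarity
\[
S(p)=\tilde s_1+\kappa\,\tilde O_1Z(\gamma)p,\qquad \gamma=\mu\big(h_{12}(\psi)-\psi\big).
\]

\begin{theorem}\label{exact}
If $\kappa>0$ and $B_R=0$ almost everywhere on $\Omega$, then $P_1=P_2=S$ in the interior of $\Omega$. If the calibration is also surveyed, then $B_1=B_2=0$ there.
\end{theorem}

\begin{theorem}\label{stable}
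There is a constant $C$, depending only on the geometry, $\mu$ and $M$, such that every $M$-admissible calibration satisfies
\[
\|P_1-S\|_1+\|P_2-S\|_1\le C\|B_R\|_1 .
\]
If the calibration is also surveyed, then $\|B_1\|_1+\|B_2\|_1\le C\|B_R\|_1$.
\end{theorem}

We first remove the similarity. Replacing $P_i$ by $S^{-1}P_i$ gives a calibration with $\tilde s_1=0$, $\tilde O_1=I$, $\kappa=1$ and $\gamma=0$. By shifting $h_{22}$ and compensating in $\tilde O_2$, we also arrange that $\mu(h_{22}(\pi_{22})-\pi_{22})=0$. Call the result \emph{normalized}. Normalization divides $|B_R|$ by $\kappa$. It takes $M$-admissible calibrations to $M'$-admissible ones, for a fixed $M'$.

For a normalized calibration put
\[
\delta_{ij}=h_{ij}-\id,\qquad \tau=\tilde s_2-s_2,\qquad \tilde O_2=\exp(\omega\times)\,O_2,
\]
where the rotation vector $\omega$ has length at most $\pi$. Collect the errors as
\[
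\delta_i(p)=\big(\delta_{ij}(\pi_{ij}(p))\big)_{j=1}^3,\qquad z(p)=(\delta_1(p),\delta_2(p),\tau,\omega)\in\mathbb R^{12}.
\]
We use the $\ell^1$ norm for $z$ and $\delta_i$. Then $|P_i-p|\le C|z(p)|$.

If the original calibration is surveyed, then $S=\kappa Z(\gamma_1)$ for some $\gamma_1$, and $\tau=S^{-1}s_2-s_2$. The horizontal part of this equation gives $|\kappa^{-1}e^{-\mathrm i\gamma_1}-1|\le|\tau|/d$. Hence $\|S-I\|\le\kappa|\tau|/d$.

It therefore suffices to treat normalized calibrations. For Theorem \ref{exact} we must show that $z=0$ inside $\Omega$. For Theorem \ref{stable} we must show that
\begin{equation}\label{goal}
\|z\|_1\le C_0\|B_R\|_1 .
\end{equation}

\subsection{Solving the Exact Problem}

Let $e_1,e_2,e_3$ be the unit range, azimuth and elevation vectors of radar 1. The line of sight from radar 2 is $q=p-s_2$. Its components in this frame are
\begin{equation}\label{q}
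\begin{gathered}
q_1=r-d(\cos\theta\cos\psi+b_3\sin\theta),\qquad q_2=d\sin\psi,\\
q_3=d(\sin\theta\cos\psi-b_3\cos\theta).
\end{gathered}
\end{equation}
On $\Omega$ we have $q_2>0$. Both $q_1$ and $q_3$ are strictly monotone in $\psi$, and $q_1$ is strictly monotone in $r$. So at almost every point of any surface $\{\pi_{1j}=t\}$, the normal $e_j$ is neither parallel nor perpendicular to $q$. Each gradient $\nabla\pi_{2k}$ is either parallel or perpendicular to $q$. Hence $\pi_{2k}$ has nonzero tangential gradient almost everywhere on that surface. This gives a transversality property.

\begin{quote}
(T) If $N\subset\mathbb R$ is a null set, then $\{\pi_{2k}\in N\}$ meets every surface $\{\pi_{1j}=t\}\cap\Omega$ in a set of zero area.
\end{quote}

\begin{proof}[Proof of Theorem \ref{exact}]
Write $P=P_1$, so that $P=P_2$ almost everywhere.

\emph{Regularity.} Let $\nu_i$ be the measure given in the coordinates $\pi_i$ by
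\[
dh_{i1}\,d\pi_{i2}\,d\pi_{i3}+d\pi_{i1}\,dh_{i2}\,d\pi_{i3}+d\pi_{i1}\,d\pi_{i2}\,dh_{i3}.
\]
Differentiation along coordinate lines shows that the distributional derivative of $P$ inside $\Omega$ is a measure, with $|DP|\le C\nu_i$ for both $i$. Choose a null set $N$ carrying the singular parts of the three measures $dh_{2k}$. Put $\mathcal N=\bigcup_k\{\pi_{2k}\in N\}$. Outside $\mathcal N$, the measure $\nu_2$ is absolutely continuous. By (T) and Fubini's theorem, $\nu_1(\mathcal N)=0$. Thus $DP$ is absolutely continuous, and $P\in W^{1,1}$.

\emph{Equal stretching.} Monotone functions are differentiable almost everywhere, and the columns of $Df$ are orthogonal. Hence, almost everywhere, $DP^TDP$ is diagonal in the range, azimuth and elevation frame of each radar. In particular it is diagonal in $e_1,e_2,e_3$ and has $q$ as an eigenvector. Since $q_1q_2q_3\ne0$ almost everywhere, its three diagonal entries are equal. With $(R,\Psi,\Theta)=(h_{11},h_{12},h_{13})$, this says
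\begin{equation}\label{conf}
R'(r)=\frac{R(r)\,\Psi'(\psi)\cos\Theta(\theta)}{r\cos\theta}=\frac{R(r)\,\Theta'(\theta)}{r}\quad\text{a.e.}
\end{equation}

\emph{Radar 1.} We work inside the intervals $J_{1j}$. The function $R=|P|$ is locally absolutely continuous and not constant. The outer terms of (\ref{conf}) therefore give $\Theta'=k$ almost everywhere and $R=k_1r^k$, for constants $k,k_1>0$. So $\Theta$ is strictly increasing, and $|\Theta|<\pi/2$. Since $\sin\Theta=u\cdot P/R$ is locally absolutely continuous, $\Theta=k\theta+\theta_0$. The last two terms of (\ref{conf}) now give
\[
\Psi'(\psi)\cos(k\theta+\theta_0)=k\cos\theta .
\]
Differentiating twice in $\theta$ gives $k=1$. It follows that $\Psi'=1$ almost everywhere and $\theta_0=0$. As $\kappa=1$, we have $R=r$.

The horizontal part of $P$ is $r\cos\theta\,e^{\mathrm i\Psi}$. Thus $e^{\mathrm i(\Psi-\psi)}$ lies in $W^{1,1}$ and has zero derivative, so $\Psi-\psi$ is almost everywhere constant modulo $2\pi$. Two values of $\Psi-\psi$ differ by less than $2\pi$, because $\Psi$ increases by at most $2\pi$. So $\Psi-\psi$ is almost everywhere constant, and normalization makes the constant zero. Hence $P(p)=p$ almost everywhere.

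\emph{Radar 2.} Now $|p-\tilde s_2|=h_{21}(|p-s_2|)$ almost everywhere. A piece of a sphere has only one center, so $\tilde s_2=s_2$ and $h_{21}=\id$ almost everywhere. Next,
\[
(\tilde O_2u)\cdot q/|q|=\sin h_{23}(\pi_{23})
\]
is independent of $\pi_{22}$ and nondecreasing in $\pi_{23}$. This forces $\tilde O_2u=O_2u$ and $h_{23}=\id$ almost everywhere. Finally, $h_{22}-\id$ is almost everywhere constant modulo $2\pi$, and it vanishes by the argument used for $\Psi$. Hence $\tilde O_2=O_2$.

A monotone function that equals the identity almost everywhere equals it at every interior point. So $z=0$ inside $\Omega$.
\end{proof}

\subsection{Solving the Linearized Problem}

Let $A_i=O_i\,Df(\pi_i)$.\footnote{For $O_i=I$ this is the matrix $A$ of \cite{SGY}, except that its azimuth column carries the factor $\cos\theta$ belonging to a true azimuth error. Our biases also have the opposite sign.} To first order in $z$, the absolute biases are
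\begin{equation}\label{V}
V_1=A_1\delta_1,\qquad V_2=\tau+\omega\times q+A_2\delta_2 .
\end{equation}
We estimate them through their strain, as in Korn's inequality in elasticity.

\begin{lemma}\label{lin}
Let $m=1$ or $2$. Let the $\delta_{ij}$ be any functions of one variable with $\delta_1,\delta_2\in L^m(\mu)$, let $\tau,\omega\in\mathbb R^3$, and put $\beta=\|V_2-V_1\|_m$. There are numbers $\kappa_0,\gamma_0$ such that
\begin{equation}\label{linest}
\|\delta_1-(\kappa_0r,\gamma_0,0)\|_m\le C\beta/d,\qquad
|\tau-\kappa_0s_2-\gamma_0\,u\times s_2|\le C\beta .
\end{equation}
For fixed $\Omega,\mu,b$, the constant is independent of $O_2$ and of $d$ in any range $0<d\le d_0$.
\end{lemma}

\begin{proof}
Consider distributions $F$ on the open coordinate box of radar 1, or on a product of some of its sides. Define the norm
\[
\|F\|_*=\inf\Big\{\sum_{k\ge0}\|F_k\|_{L^m}:\ F=F_0+\sum_{k\ge1}\partial_kF_k\Big\},
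\]
and write $F\approx0$ when $\|F\|_*\le C\beta/d$. This relation is preserved by multiplication by functions of bounded $C^1$ norm. It is also preserved by integrating out a variable against a fixed smooth, compactly supported weight $\chi\ge0$ of integral one. In one variable, $F'\approx0$ implies that $F$ is within $C\beta/d$ of a constant in $L^m$.

Write $\delta_1=(a(r),g(\psi),v(\theta))$ and $\mathcal E(V)=(DV+DV^T)/2$. Differentiating the metric $dr^2+r^2\cos^2\theta\,d\psi^2+r^2d\theta^2$ along $V_1$ shows that $\mathcal E(V_1)$ is diagonal in $e_1,e_2,e_3$, with entries
\[
\lambda_1=a',\qquad \lambda_2=a/r+g'-v\tan\theta,\qquad \lambda_3=a/r+v' .
\]
By mollification this holds in distributions. The same calculation applies to radar 2, and rigid motions have no strain. So $q\times\mathcal E(V_2)q=0$, and therefore $d^{-1}q\times\mathcal E(V_1)q\approx0$. Put
\[
X(r,\theta)=\lambda_1-\lambda_3=a'-a/r-v',\qquad
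Y(\psi,\theta)=\lambda_2-\lambda_3=g'-v\tan\theta-v' .
\]
Two components of the last relation read
\[
q_1(q_3/d)\,X\approx0,\qquad q_1\sin\psi\,(X-Y)\approx0 .
\]

Multiply the first by $q_1q_3/d$ and integrate out $\psi$. The resulting coefficient of $X$ is $\int(q_1q_3/d)^2\chi\,d\psi$. By (\ref{q}), it is smooth and positive on $J_{11}\times J_{13}\times[0,d_0]$. Hence $X\approx0$, and the second relation gives $q_1Y\approx0$. Multiplying this by $q_1$ and integrating out $r$ gives $Y\approx0$ in the same way.

Integrating out $r$ in $X\approx0$ shows that $v$ is within $C\beta/d$ of a function $c_0\theta+c_1$. Integrating out $\psi$ in $Y\approx0$ then gives
\[
c_2-(c_0\theta+c_1)\tan\theta\approx0
\]
for a constant $c_2$. The functions $1$, $\tan\theta$ and $\theta\tan\theta$ are linearly independent. So $|c_0|+|c_1|\le C\beta/d$, and $\|v\|_m\le C\beta/d$. The relations $X\approx0$ and $Y\approx0$ now reduce to $(a/r)'\approx0$ and $g'\approx0$. This proves the first bound in (\ref{linest}).

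For the second bound, put $\mathcal LV=q\times\nabla(q\cdot V)$ and $V_0=\kappa_0p+\gamma_0\,u\times p$. Since $q\cdot A_2\delta_2$ depends only on $|q|$,
\[
\mathcal L(V_2-V_0)=q\times(\tau-\kappa_0s_2-\gamma_0\,u\times s_2).
\]
The field $W=V_1-V_0$ has range component $\bar a(r)=a-\kappa_0r$. Thus $q\cdot W=r\bar a-d\,b\cdot W$, and
\[
\mathcal LW=-d\,\big[(r\bar a)'\,b\times e_1+q\times\nabla(b\cdot W)\big].
\]
Hence $\|\mathcal LW\|_*\le Cd\|W\|_m\le C\beta$. Also $\|\mathcal L(V_2-V_1)\|_*\le C\beta$, so $\|\mathcal L(V_2-V_0)\|_*\le C\beta$. The map from a constant vector $x$ to the field $q\times x$ is injective for each $d\in[0,d_0]$. By compactness, $|x|\le C\|q\times x\|_*$ uniformly in $d$. The second bound follows.
\end{proof}

For fixed geometry and normalized $z$, the lemma gives
\begin{equation}\label{linz}
\|z\|_1\le C\|V_2-V_1\|_1 .
\end{equation}
Indeed, $\delta_{11}$ has least-squares slope zero and $\delta_{12}$ has mean zero. So $|\kappa_0|+|\gamma_0|\le C\beta$. Hence $\|\delta_1\|_1$, $|\tau|$ and $\|\omega\times q+A_2\delta_2\|_1$ are all at most $C\beta$.

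It remains to separate $\omega$ from $\delta_2$. The fields $A_2\delta_2$ with $\mu\delta_{22}=0$ form a closed subspace of $L^1$, and $\|\delta_2\|_1\le C\|A_2\delta_2\|_1$. Suppose that $\omega\times q$ lies in this subspace. Its elevation error is minus the component of $\omega$ along the azimuth vector of radar 2. This is independent of azimuth only if $\omega$ is parallel to $O_2u$. Then $\omega\times q$ is a constant azimuth error of mean zero, so $\omega=0$. The distance from $\omega\times q$ to the subspace is therefore a norm on $\mathbb R^3$. This gives $|\omega|\le C\beta$ and proves (\ref{linz}).

\subsection{Solving the Stability Problem}

The curves of a nearly consistent calibration can still have large errors near the ends of their intervals. We use each radar to control the other there.

\begin{proof}[Proof of Theorem \ref{stable}]
Suppose that (\ref{goal}) fails. Then there is a sequence of normalized $M'$-admissible calibrations with $\|z\|_1>0$ and $\|B_R\|_1=o(\|z\|_1)$. By Helly's selection theorem, we may assume that the curves converge pointwise and that $\tau$ and $\omega$ converge. The limit is normalized and has $B_R=0$ almost everywhere. By Theorem \ref{exact} and monotonicity, $\tau,\omega\to0$ and each $\delta_{ij}\to0$ uniformly on compact subsets of the interior of $J_{ij}$.

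Each $h_{i2}$ increases by at most $2\pi$ and converges to the identity at the midpoint and quarter points of $J_{i2}$. So eventually $|\delta_{i2}|\le2\pi-c$. On the resulting compact set of allowed values, $f(\pi_i+\delta_i)=f(\pi_i)$ only when $\delta_i=0$. Since $Df(\pi_i)$ is invertible, we get $|\delta_i|\le C|f(\pi_i+\delta_i)-f(\pi_i)|$. Comparing the two radars gives the pointwise bound
\begin{equation}\label{min}
|z|\le C\big(|B_R|+\min(|\delta_1|,|\delta_2|)+|\tau|+|\omega|\big).
\end{equation}

Fix $\epsilon>0$. Let $U_i$ be the compact set of points of $\Omega$ at which some $\pi_{ij}$ is within $\eta_i$ of an endpoint of $J_{ij}$. As $\eta_i\downarrow0$, the area of $U_i$ in each level surface of the other radar decreases to zero, by (T). This area is upper semicontinuous in the level, so Dini's theorem makes the convergence uniform. The total area of a level surface in $\Omega$ is bounded below for radar 1. For radar 2 it is bounded below on compact sets of interior levels. We can therefore make two choices, in this order.
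\begin{enumerate}
\item Choose $\eta_2$ so that $U_2$ has conditional probability at most $\epsilon$, given any value of any $\pi_{1j}$.
\item Choose $\eta_1$ so that $\mu(U_1)\le\epsilon$, and so that $U_1$ has conditional probability at most $\epsilon$, given any value of any $\pi_{2k}$ at least $\eta_2$ from the ends of $J_{2k}$.
\end{enumerate}
Then
\[
\int_{U_2}|\delta_1|\,d\mu\le\epsilon\|z\|_1,\qquad \int_{U_1\setminus U_2}|\delta_2|\,d\mu\le\epsilon\|z\|_1 .
\]
The set $U=U_1\cup U_2$ has measure at most $2\epsilon$. So (\ref{min}) gives
\[
\int_U|z|\,d\mu\le C\|B_R\|_1+C\epsilon\|z\|_1 .
\]

Outside $U$, $z\to0$ uniformly, and on $U$ it is bounded. Taylor's theorem gives $|B_R-(V_2-V_1)|\le C|z|^2$. By (\ref{linz}),
\[
\|z\|_1\le C\|B_R\|_1+C\mu|z|^2\le(C\epsilon+o(1))\|z\|_1 .
\]
The constant $C$ does not depend on $\epsilon$, so this is a contradiction for small $\epsilon$.
\end{proof}

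\subsection{Examples}

Four examples show the role of the assumptions.

\paragraph{a.} Take $O_2=I$ and give both radars the azimuth offset $\gamma$. Then $|B_R|=2d|\sin(\gamma/2)|$, while $|B_1|=2r\cos\theta\,|\sin(\gamma/2)|$. So the constant for surveyed calibrations grows at least like $1/d$. With $d=1$ km, $\gamma=10$ mrad and a ground range of 50 km, the relative bias is 10 m and the absolute bias is 500 m. With the weights used in the examples of \cite{SGY}, the minimum-cost rule assigns 5 m to each radar.

\paragraph{b.} Let one radar stand directly above the other, with the same attitude. Any common azimuth curve then gives $B_R=0$. So the condition $d>0$ cannot be dropped.

\paragraph{c.} Constant curves can make both radars report the same fixed point. This is why we require $\kappa>0$.

\paragraph{d.} Let $\phi$ be the angle about the baseline. Replace $\phi$ by any increasing function of $\phi$, and keep the other two cylindrical coordinates. This preserves both ranges and takes rays from either site to rays from that site. Theorem \ref{exact} therefore fails if both radars may have angle errors that depend jointly on azimuth and elevation.

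\section{Optimal Accuracy from Finitely Many Targets}

Let $p_1,\dots,p_n$ be independent targets with law $\mu$, correctly associated between the radars. Write $\mu_n$ for the average over them. With unknown monotone curves, the usable information in the readings is their order. The problem is thus related to ordinal embedding, for which Kleindessner and von Luxburg \cite{KvL} prove uniqueness and Arias-Castro \cite{AC} proves error bounds. Those results use comparisons of distances between the points, whereas we have only six sorted lists. For noisy data our benchmark is Stone's rate \cite{St} for a single curve observed directly.

\subsection{Estimator Development -- Nonlinear, Noise-Free Case}

\begin{theorem}\label{finite}
Fix the geometry, $\mu$ and $M$. There is a random variable $\rho_n\ge0$, depending only on the targets and with $\E\rho_n\le C/n$, such that all $M$-admissible calibrations simultaneously satisfy
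\[
\|P_1-S\|_1+\|P_2-S\|_1\le C\mu_n|B_R|+\rho_n .
\]
For surveyed calibrations, $S$ may be replaced by the identity.

The order $1/n$ is optimal. Even if the true target positions are revealed, every rule for correcting the readings of radar 1 leaves $\E\|B_1\|_1\ge c/n$ for some range distortion with slopes in $[2/3,2]$.
\end{theorem}

Thus any admissible, surveyed calibration that makes the radars agree on the $n$ targets has expected mean error $O(1/n)$ over the whole sector. Truth data would improve the worst case only by a constant factor.

\begin{proof}
Normalize the calibration. The quantity $|B_R(p)|$ is a Lipschitz function of $z(p)$ that vanishes at $z=0$. Apply Lemma \ref{sample} of the Appendix with $c=1/(2C_0)$. Together with (\ref{goal}), it gives
\[
\|z\|_1\le C_0\,\mu|B_R|\le C_0\,\mu_n|B_R|+\tfrac12\|z\|_1+C_0\rho,\qquad \E\rho\le C/n,
\]
where $\rho$ does not depend on the calibration. Absorb the middle term and undo the normalization, noting that $\kappa\le CM$. This proves the upper bounds.

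For the lower bound, cut $J_{11}$ into $\lceil Cn\rceil$ equal cells, each of probability at most $1/(2n)$. Let $\varphi_l$ be the tent function on cell $l$ with slopes $\pm1/2$. Define the range reading $t$ by
\[
r=t+\sum_l\varepsilon_l\varphi_l(t),
\]
with independent random signs $\varepsilon_l$. Make all other channels exact. Each cell is mapped onto itself and contains no target with probability at least $1/2$. In that event $\varepsilon_l$ is independent of the data.

A corrected position $F(t,\psi,\theta)$ has error at least $\big||F|-t-\varepsilon_l\varphi_l(t)\big|$ on cell $l$. The average of this over $\varepsilon_l$ is at least $\varphi_l(t)$. The density of $(t,\psi,\theta)$ is bounded below for either sign. So each empty cell contributes at least $c/n^2$ to the expected error, and the sum is at least $c/n$.
\end{proof}

The condition $\kappa\ge1/M$ can be enforced from the data. If $J_{11}=[r_-,r_+]$, then $\kappa$ is a fixed multiple of $\int(r-r_-)(r_+-r)\,dh_{11}(r)$. With probability $1-O(e^{-cn})$, the sample quartiles of true range lie in a fixed compact subset of $(r_-,r_+)$. On that event, $\kappa$ is at least a constant times the interquartile range of the corrected range readings.

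\subsection{Estimator Development -- Linearized, Noisy Case}

We now take known sites and attitudes, with $O_2=I$. Following \cite{SGY}, we use the first-order model and treat the positions at which $A_1$ and $A_2$ are evaluated as known. The data are the $p_k$ and
\begin{equation}\label{obs}
y_k=V_2(p_k)-V_1(p_k)+N_k,\qquad V_i=A_i\delta_i .
\end{equation}
The $N_k$ are independent centered Gaussian vectors with covariance $\sigma^2I$, independent of the targets. The law $\mu$ is known. The six curves $\delta_{ij}$ have H\"older $C^\alpha$ norm at most $L$.

\begin{theorem}\label{minimax}
Fix $\Omega,\mu,b$ and $\alpha,L,\sigma>0$. There is $d_0>0$ such that, in the model (\ref{obs}),
\[
\inf_{\hat V_1,\hat V_2}\ \sup_{\delta}\ \E\big(\|\hat V_1-V_1\|_2^2+\|\hat V_2-V_2\|_2^2\big)
\ \asymp\ \min\Big\{1,\frac1{nd^2}\Big\}+n^{-2\alpha/(2\alpha+1)}
\]
for all $n\ge1$ and $0<d\le d_0$. The implied constants are independent of $n$ and $d$. An estimator linear in the $y_k$ attains this order.
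\end{theorem}

The first term is already incurred by one unknown common azimuth offset. The second is already incurred when radar 2 is perfect. The point of the theorem is that these two costs add rather than multiply. In particular, for $n^{-1/(4\alpha+2)}\le d\le d_0$, an uncalibrated second radar is as useful as a perfect one, up to a constant factor.

\begin{proof}
\emph{Lower bound.} Compare zero bias with a common azimuth offset $\gamma$. The absolute biases differ by at least $c\gamma$ in $L^2$. The two laws of the data have Kullback--Leibler divergence $n\gamma^2d^2/(2\sigma^2)$. Le Cam's two-point bound with $\gamma=c\min\{1,1/(d\sqrt n)\}$ gives the first term.

Next let only $\delta_{11}$ be nonzero. The problem becomes one-dimensional Gaussian regression, with a design density bounded above and below. Its minimax squared $L^2$ error over a $C^\alpha$ ball is at least $cn^{-2\alpha/(2\alpha+1)}$ \cite{St}. This gives the second term.

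\emph{A short baseline amplifies only slowly varying errors.} For the moment let the curves be arbitrary in $L^2$, and put $B=V_2-V_1$ and $\beta=\|B\|_2$. Apply Lemma \ref{lin} with $\tau=\omega=0$. The vectors $s_2$ and $u\times s_2$ are orthogonal and have length at least $d$. So $|\kappa_0|+|\gamma_0|\le C\beta/d$, and
\begin{equation}\label{coarse}
\|\delta_1\|_2\le C\beta/d .
\end{equation}
Since $\delta_2=A_2^{-1}(A_1\delta_1+B)$ and $A_2^{-1}A_1=I+O(d)$, it follows that
\begin{equation}\label{close}
\|\delta_2-\delta_1\|_2\le C\beta .
\end{equation}

We also have, in $C^1(\Omega)$,
\[
\pi_2=\pi_1+d\Big(-\cos\theta\cos\psi-b_3\sin\theta,\ \frac{\sin\psi}{r\cos\theta},\ \frac{\sin\theta\cos\psi-b_3\cos\theta}{r}\Big)+O(d^2).
\]
Fix $j$ and write $t=\pi_{1j}$. Put $x=\psi$ if $j=1$ or $3$, and $x=r$ if $j=2$. Let $\tilde x$ be the remaining coordinate of radar 1, and let $w=\pi_{2j}(t,x,\tilde x)$. For small $d_0$ the expansion gives
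\[
cd\le|\partial_xw|\le Cd,\qquad |\partial_tw|\le C .
\]
Define
\[
G(t)=\iint|\delta_{1j}(t)-\delta_{2j}(w)|^2\,dx\,d\tilde x .
\]
By (\ref{close}), $\int G\,dt\le C\beta^2$.

For fixed $t$ and $\tilde x$, the variable $w$ sweeps an interval of length at least $cd$ as $x$ varies. If $|t-t'|\le c'd$, with $c'$ small, the intervals for $t$ and $t'$ overlap in length at least $cd/2$. Apply the triangle inequality through $\delta_{2j}(w)$, average over $w$ in the overlap, and integrate over $\tilde x$. This gives
\[
|\delta_{1j}(t)-\delta_{1j}(t')|^2\le C\big(G(t)+G(t')\big).
\]
Integrate in $t$, and divide a longer shift into steps of length at most $c'd$. For every $\eta>0$ we obtain
\begin{equation}\label{shift}
\|\delta_{1j}(\cdot+\eta)-\delta_{1j}\|_{L^2}\le C(1+\eta/d)\beta,
\end{equation}
where the norm is taken over those $t$ with $t,t+\eta\in J_{1j}$.

\emph{The estimator.} By (\ref{coarse}), the map $T:B\mapsto\delta_{1j}$ is well defined, linear and bounded. Extend it by continuity to the closure of its domain in $L^2(\mu;\mathbb R^3)$, and by zero on the orthogonal complement. It depends only on the known geometry and $\mu$.

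Let $\Pi_l$ be the orthogonal projection of $L^2(J_{1j})$ onto the piecewise polynomials of degree at most $\alpha$ on $2^l$ equal cells. On a cell of length $\eta$, the squared distance of a function $F$ from its mean is $(2\eta)^{-1}\iint|F(t)-F(t')|^2\,dt\,dt'$. So (\ref{shift}) gives
\[
\|(\Pi_{l+1}-\Pi_l)T\|\le\|(I-\Pi_l)T\|\le C(1+2^{-l}/d).
\]
The projections $\Pi_{l+1}-\Pi_l$ are mutually orthogonal and have rank at most $C2^l$. Using (\ref{coarse}) for $\Pi_0$, we bound the Hilbert--Schmidt norm by
\begin{equation}\label{HS}
\|\Pi_lT\|_{HS}^2\le\frac C{d^2}+C\sum_{k=0}^{l-1}2^k\Big(1+\frac{4^{-k}}{d^2}\Big)\le C\Big(2^l+\frac1{d^2}\Big).
\end{equation}

Let $\varphi$ run through an orthonormal basis of the range of $\Pi_l$, and set
\begin{equation}\label{est}
\hat\delta_{1j}=\sum_\varphi\Big(\frac1n\sum_{k=1}^n y_k\cdot(T^*\varphi)(p_k)\Big)\varphi,\qquad \hat V_1=A_1\hat\delta_1 .
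\end{equation}
The mean of $\hat\delta_{1j}$ is $\Pi_l\delta_{1j}$, which is within $C2^{-\alpha l}$ of $\delta_{1j}$. Its total variance is at most $(\sigma^2+\sup|B|^2)\|\Pi_lT\|_{HS}^2/n$, and $|B|\le CL$. By (\ref{HS}),
\begin{equation}\label{risk}
\E\|\hat V_1-V_1\|_2^2\le C\Big(2^{-2\alpha l}+\frac{2^l}n+\frac1{nd^2}\Big).
\end{equation}

For radar 2, use $\delta_2=A_2^{-1}V_1+A_2^{-1}B$. Project component $j$, in $L^2(\mu)$, onto the piecewise polynomials in $\pi_{2j}$ of the same degree on $2^l$ equal cells. In the first summand replace $V_1$ by $\hat V_1$. Estimate each orthonormal coefficient of the second summand by its sample average, with $y_k$ in place of $B(p_k)$. Each coefficient has variance at most $C/n$, so (\ref{risk}) also holds for radar 2.

Choose $2^l\asymp n^{1/(2\alpha+1)}$. If $nd^2<1$, use the zero estimator instead. This proves the upper bound.
\end{proof}

\section{Summary and Conclusions}

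On a common sector above the horizon and to one side of the baseline, two radars with monotone channel distortions cannot agree on a nondegenerate picture unless it is a similar copy of the truth. For admissible calibrations this conclusion is stable, and $n$ noise-free targets give the optimal order of accuracy $1/n$. In the linearized noisy model, a short baseline adds the same order of error for six unknown curves as for one unknown azimuth offset.

The results suggest the following stages of processing.
\begin{enumerate}
\item Fit six monotone corrections by minimizing the mean relative bias over admissible calibrations.
\item Fix the remaining similarity from the two surveyed sites and the vertical of radar 1.
\item Estimate small, smooth residual biases from noisy data by (\ref{est}).
\end{enumerate}

Our theorems treat the nonlinear and the noisy problems separately, and do not cover both effects together. The constants in Theorems \ref{stable} and \ref{finite} come from compactness and are not explicit. The minimization in stage 1 is not convex, and we do not give an efficient algorithm for it.

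\section{Appendix: A Sampling Inequality for Monotone Curves}

We use symmetrization with an offset, as in Liang, Rakhlin and Sridharan \cite{LRS}, and the vector contraction argument of Maurer \cite{Ma}. Let each of $\xi_1,\dots,\xi_{12}$ be one of the coordinates $\pi_{ij}$. Let $\mathcal Z$ be the set of maps $z=(F_j(\xi_j))_{j=1}^{12}$ with $|F_j|\le K$ and $F_j+\id$ nondecreasing. Constant $F_j$ are allowed. So for suitable $K$ and $\xi_j$, this set contains the errors of all normalized $M'$-admissible calibrations.

\begin{lemma}\label{sample}
Let $\ell(p,z)$ be continuous on $\Omega\times[-K,K]^{12}$ and $\Lambda$-Lipschitz in $z$ for the maximum norm, with $\ell(p,0)=0$. Write $\ell_z(p)=\ell(p,z(p))$. For each $c>0$ there is $C$ such that, for all $n$,
\[
\E\sup_{z\in\mathcal Z}\big(|\mu_n\ell_z-\mu\ell_z|-c\|z\|_1\big)\le C/n .
\]
\end{lemma}

\begin{proof}
Interpolate each $F_j$ linearly on finer and finer grids containing the sample values. This preserves the class and the values at the sample, and it converges almost everywhere. We may therefore restrict to Lipschitz $F_j$, and then to a countable uniformly dense family of them.

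Both one-sided suprema are nonnegative, since $0\in\mathcal Z$. It suffices to bound each. Let $\varepsilon$, with any subscripts, denote independent random signs. By symmetrization, each one-sided supremum has expectation at most
\[
2\,\E\sup_z\Big(\frac1n\sum_k\varepsilon_k\ell_z(p_k)-\frac c2\|z\|_1\Big).
\]
For fixed $p$ and any bounded functional $\Gamma$, the inequality $\max_j|x_j|\le\E|\sum_j\varepsilon_jx_j|$ gives
\begin{align*}
\E\sup_z\big(\varepsilon\ell_z(p)+\Gamma(z)\big)
&=\tfrac12\sup_{z,\bar z}\big(\ell_z(p)-\ell_{\bar z}(p)+\Gamma(z)+\Gamma(\bar z)\big)\\
&\le\tfrac12\E\sup_{z,\bar z}\Big(\Lambda\Big|\sum_j\varepsilon_j(z_j(p)-\bar z_j(p))\Big|+\Gamma(z)+\Gamma(\bar z)\Big)\\
&=\E\sup_z\Big(\Lambda\sum_j\varepsilon_jz_j(p)+\Gamma(z)\Big).
\end{align*}
The last step uses the symmetry between $z$ and $\bar z$. Apply this to each target in turn. The supremum then splits over the twelve components. It remains to show, for one coordinate $\xi$ with range $[t_-,t_+]$ and any fixed $c>0$, that
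\begin{equation}\label{one}
\E\sup_F\Big(\frac1n\sum_k\varepsilon_kF(\xi(p_k))-c\,\mu|F(\xi)|\Big)\le C/n .
\end{equation}

Define
\[
H(t)=\frac1n\sum_k\varepsilon_k\mathbf 1\{\xi(p_k)\le t\}-c\,\mu\{\xi\le t\},\qquad
\bar H(t)=H(t)-\inf_{t'\le t}H(t').
\]
Then $\bar H\ge0$, the function $\bar H-H$ is nondecreasing, and $\bar H(t_-)=0$ almost surely. The positive part $F_+$ satisfies $F_+'\ge-1$. Its contribution to (\ref{one}) is
\[
\int F_+\,dH\le\int F_+\,d\bar H=F_+(t_+)\bar H(t_+)-\int F_+'\bar H\,dt\le K\bar H(t_+)+\int\bar H\,dt .
\]
The right side does not depend on $F$. The negative part is handled in the same way after replacing $F(t)$ by $-F(-t)$. So it suffices to prove that $\E\bar H(t)\le C/n$, uniformly in $t$.

Fix $t$. Let $Q_l$ be the maximum of
\[
\Big|\frac1n\sum_k\varepsilon_k\mathbf 1\{t'<\xi(p_k)\le t\}\Big|
\]
over those $t'$ with $\mu\{t'<\xi\le t\}\le2^l/n$. Given the targets, these sums form a simple random walk as $t'$ decreases. Its number of steps is binomial with mean at most $2^l$. Doob's $L^4$ inequality gives $\E Q_l^4\le C4^l/n^4$. Moreover,
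\[
\bar H(t)\le Q_0+\sum_{l\ge1}\big(Q_l-c\,2^{l-1}/n\big)_+ .
\]
Since $(x-a)_+\le x^4/a^3$ for $x\ge0$ and $a>0$, term $l$ has expectation at most $C2^{-l}/n$. Also $\E Q_0\le C/n$. Summing over $l$ completes the proof.
\end{proof}

\end{document}
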